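# Optimal Rates for Moment-Based Approximations of the Law of a Dirichlet Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the law of the variance of a Dirichlet process, with fixed total mass $c$, can be recovered from its first $n$ moments. Suppose that the parameter is concentrated on $[0,1]$ and has a square integrable density, bounded away from zero on some interval. Then the Dirichlet variance laws with the same total mass and the same $n$ moments form a set of diameter of exact order $n^{-\min(2c+1,\,c+3/2)}$ in the uniform metric. Over all parameters of mass $c$ on $[0,1]$, the best worst-case error in the $L^p$ distance between distribution functions has order $n^{-\min(1/2+1/p,\,2/p)}$; for the Wasserstein distance this is $n^{-3/2}$. Both rates are attained by explicit formulas that are linear in the moments.

**Mathematics Subject Classification:** 62E17, 60E10, 44A60, 62F15

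**Keywords:** Approximations by moments, Dirichlet process, Lower bounds, Random variance

## 1 Introduction

Let $P_\alpha$ be a Dirichlet process whose parameter $\alpha$ has total mass $c$, and let $V_\alpha$ be its variance. Epifani, Guglielmi and Melilli [7] approximate the law of $V_\alpha$ from its first $n$ moments by orthonormal polynomials, maximum entropy and mixtures. They discuss convergence and compare the methods numerically. Here we ask how small the error of *any* method based on these moments can be.

For general distributions the answer is known. Two laws on $[0,1]$ with $n$ common moments are within $O(1/n)$ in Wasserstein distance, and this order is attained; see Kong and Valiant [10]. In the uniform metric there are the classical bounds of [1] and [12]. No bound valid for all laws with the given moments can improve on $1/n$, because the Gauss quadrature with $\lfloor n/2\rfloor+1$ nodes is at distance at least $1/(n+2)$ from every continuous distribution function. For the Bernstein approximation, the rate $1/n$ is obtained in [4] under a regularity condition on the density.

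The exact law of $V_\alpha$ was studied in [2] and [6]. Recently Dolera and Favaro [5] obtained transform identities and inversion formulas for $c>1/2$. These formulas use the whole parameter. We are not aware of earlier sharp rates for recovering this law from finitely many moments.

Our first result concerns an individual parameter. Let $D_n(\alpha)$ be the largest uniform distance between the distribution function of $V_\alpha$ and that of another Dirichlet variance with the same total mass and the same first $n$ moments. If $\alpha$ has a square integrable density on $[0,1]$, bounded away from zero on some interval, we prove that

$$D_n(\alpha)\asymp n^{-\gamma},\qquad \gamma:=\min\{2c+1,\ c+3/2\}. \tag{1}$$

The rate is always faster than $1/n$, and it changes form at $c=1/2$. The competing parameter may have atoms or unbounded support. Further smoothness of $\alpha$ does not improve the rate.

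Our second result covers all parameters of mass $c$ on $[0,1]$, including posterior ones. The best worst-case $L^p$ error for the distribution function has order

$$n^{-\theta_p},\qquad \theta_p:=\min\{1/2+1/p,\ 2/p\},\qquad 1\le p\le\infty. \tag{2}$$

Both lower bounds hold even for methods that are given the first $2n$ moments of the parameter itself.

Section 2 recalls the facts we use, and Section 3 contains preliminary results on $V_\alpha$. Sections 4 and 5 prove the two halves of (1), while Section 6 proves (2). Examples and comments follow in Sections 7 and 8.

## 2 Background on Dirichlet functionals and their moments

Unless otherwise stated, parameters have the fixed total mass $c>0$. They satisfy $\int\log(1+|x|)\,\alpha(dx)<\infty$, so that $\int x^2P_\alpha(dx)$ is a.s. finite [8]. We write $\alpha_0=\alpha/c$. Let $\Gamma_\alpha$ be the mean of $P_\alpha$, $\varphi_\alpha$ its characteristic function, and $\Delta_\alpha$ the difference of two independent copies of $\Gamma_\alpha$. Let $F_\alpha$ be the distribution function of $V_\alpha$ and $\mu_k=\mathsf E(V_\alpha^k)$. The letter $C$ denotes constants depending only on $c$, unless otherwise stated.

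The Cifarelli–Regazzini identity ([3], [11]) states that, for $\operatorname{Im}z>0$,

$$G_\alpha(z):=\exp\Big(-\int\log(z-a)\,\alpha(da)\Big)=\mathsf E(z-\Gamma_\alpha)^{-c}. \tag{3}$$

Thus $G_\alpha'=-S_\alpha G_\alpha$, where $S_\alpha(z)=\int(z-a)^{-1}\alpha(da)$. In particular, $c$ and the law of $\Gamma_\alpha$ determine $\alpha$.

Cifarelli and Melilli ([2]; see also (4) in [7]) proved that, if $\alpha$ has a finite moment of order $2k$, then

$$4^k(1/2)_k\,\mu_k=(c)_k\,\mathsf E(\Delta_\alpha^{2k}), \tag{4}$$

where $(a)_k=\Gamma(a+k)/\Gamma(a)$. The number $\mu_k$ depends only on the moments of $\alpha$ of order at most $2k$, and $\mu_1=c\operatorname{Var}(\alpha_0)/(c+1)$.

Let $W_a$ denote a gamma$(a,1)$ variable independent of everything else. Two consequences of (4) are

$$4W_{1/2}V_\alpha\overset d=W_c\Delta_\alpha^2, \tag{5}$$

which is a form of the equation in [6], and, when $\alpha$ has a finite second moment,

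$$|\varphi_\alpha(t)|^2=\mathsf E\,j(t\sqrt{V_\alpha}),\qquad j(x):=\sum_{k\ge0}\frac{(-x^2)^k}{k!\,(c)_k}=\Gamma(c)x^{1-c}J_{c-1}(2x). \tag{6}$$

For bounded support, both follow by comparing moments. In general, replace $x$ by $\max(-M,\min(x,M))$ and let $M\to\infty$. This truncation does not increase the variance and $|j(x)|\le C(1+|x|)^{1/2}$, so dominated convergence applies in (6).

Finally, Sethuraman's representation [13] gives

$$V_\alpha\overset d=TV_\alpha+T(1-T)(Z-\Gamma_\alpha)^2, \tag{7}$$

where $T\sim beta(c,1)$, $Z\sim\alpha_0$ and $P_\alpha$ are independent. It follows that $\mu_k<\infty$ forces $\alpha$ to have a finite moment of order $2k$.

We write $\beta\sim_n\alpha$ if $V_\beta$ and $V_\alpha$ have the same finite moments up to order $n$. Then

$$D_n(\alpha)=\sup_{\beta\sim_n\alpha}\|F_\alpha-F_\beta\|_\infty .$$

## 3 Some preliminary results on $V_\alpha$

Our approximations use the polynomials

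$$p_n(t)=\sum_{k=0}^n\frac{(-t^2)^k\mu_k}{k!\,(c)_k},\qquad q_n(t)=\sum_{k=0}^n\frac{(-4t^2)^k\mu_k}{(2k)!}.$$

**Lemma 3.1** *Let $\alpha$ be concentrated on $[0,1]$ and let $\beta\sim_n\alpha$. For $0\le t\le n/2$,*

$$\big||\varphi_\beta(t)|^2-p_n(t)\big|\le2^{1-n},\qquad \big|\mathsf E\cos(2t\sqrt{V_\alpha})-q_n(t)\big|\le 2^{1-n}.$$

**Proof.** The Taylor polynomial of $\cos x$ of degree $2n$ has error at most $2x^{2n}/(2n)!$. Apply this to $t\Delta_\beta$ and $2t\sqrt{V_\alpha}$. By (4), $\mathsf E\Delta_\beta^{2n}=\mathsf E\Delta_\alpha^{2n}\le1$, and also $4V_\alpha\le1$. Finally, $t^{2n}/(2n)!\le(e/4)^{2n}\le2^{-n}$. □

Next we invert (6), which is a Hankel transform. Put $\kappa(x)=2x^cJ_c(2x)/\Gamma(c)$. The usual Bessel estimates give $|\kappa(x)|\le C\min(x^{2c},x^{c-1/2})$. Hence, for $v\ge 0$,

$$\frac{|\kappa(t\sqrt v)|}{t}\le C(1+v)^c\begin{cases}t^{2c-1},&0<t\le1,\\ t^{2c-\gamma},&t\ge1.\end{cases} \tag{8}$$

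**Lemma 3.2** *If $\beta$ has a finite second moment and $\int_1^\infty t^{2c-\gamma}|\varphi_\beta(t)|^2dt<\infty$, then*

$$F_\beta(v)=\int_0^\infty|\varphi_\beta(t)|^2\kappa(t\sqrt v)\,\frac{dt}t,\qquad v\ge0.$$

**Proof.** By (8), the right-hand side is continuous and has polynomial growth. Termwise integration gives, for $\lambda>0$,

$$\int_0^\infty\lambda e^{-\lambda v}\kappa(t\sqrt v)\,dv=\frac2{\Gamma(c)}(t^2/\lambda)^ce^{-t^2/\lambda}.$$

By Fubini's theorem and (6), the integral of the right-hand side against $\lambda e^{-\lambda v}dv$ is therefore

$$\mathsf E|\varphi_\beta(\sqrt{\lambda W_c})|^2=\mathsf E\,j(\sqrt{\lambda W_cV_\beta})=\mathsf Ee^{-\lambda V_\beta}.$$

The same is true of $F_\beta$, and uniqueness of Laplace transforms concludes the proof. □

For $r\ge0$ and $y>0$ define

$$Q_\beta(r,y)=\int_{\mathbb R}G_\beta'(x+r+iy)\,\overline{G_\beta'(x+iy)}\,dx,\qquad N_\beta(y)=Q_\beta(0,y).$$

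By (3), up to a constant factor of modulus one, $G_\beta'(z)$ equals $\Gamma(c)^{-1}\int_0^\infty t^c\,\overline{\varphi_\beta(t)}\,e^{itz}dt$. Plancherel's theorem yields

$$Q_\beta(r,y)=\frac{2\pi}{\Gamma(c)^2}\int_0^\infty t^{2c}|\varphi_\beta(t)|^2e^{-(2y-ir)t}dt. \tag{9}$$

In particular $N_\beta(y)\le Cy^{-2c-1}$. Both exponents in (1) appear in the next lemma. For $r=0$, its proof uses a Cauchy–Stieltjes transform identity of the kind studied in [5].

**Lemma 3.3** *If $\alpha$ and $\beta$ have finite second moments, then*

$$|Q_\alpha(0,y)-Q_\beta(0,y)|\le Cy^{-2c-1}\|F_\alpha-F_\beta\|_\infty,$$

*and, for $0<y\le r$,*

$$|Q_\alpha(r,y)-Q_\beta(r,y)|\le Cr^{1/2-c}y^{-c-3/2}\|F_\alpha-F_\beta\|_\infty.$$

**Proof.** For $\rho\ge0$ and $\operatorname{Re}s>0$,

$$\int_0^\infty t^{2c-1}j(t\rho/2)e^{-st}dt=\Gamma(2c)\,s\,(s^2+\rho^2)^{-c-1/2}.$$

This follows by termwise integration for real $s>\rho$, and then by analytic continuation. Differentiate in $s$, put $s=2y-ir$, and use (6) and (9). We get

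$$Q_\beta(r,y)=\frac{2\pi\Gamma(2c)}{\Gamma(c)^2}\,\mathsf E\,\Phi(2\sqrt{V_\beta}),\qquad \Phi(\rho)=\frac{2cs^2-\rho^2}{(s^2+\rho^2)^{c+3/2}}.$$

After an integration by parts, it suffices to bound $\int_0^\infty|\Phi'|$. For $r=0$ this equals $Cy^{-2c-1}$, by scaling. For $y\le r$ we have

$$|s^2+\rho^2|=|s+i\rho|\,|s-i\rho|\ge(\rho+r)\max(y,|\rho-r|),$$

so that $|\Phi'(\rho)|\le C(\rho+r)^{1/2-c}\max(y,|\rho-r|)^{-c-5/2}$. Integrating separately over $\rho\le2r$ and $\rho>2r$ gives the claim. □

The last lemma uses Harnack-type estimates to compare $N_\beta$ at different heights. It will let us pass from the frequencies controlled by the moments to all higher ones.

**Lemma 3.4** *Let $\beta$ be any parameter and $y_0>0$. Put*

$$m(x)=\int\frac{y_0^2}{(x-a)^2+y_0^2}\,\beta(da),\qquad m=\sup_xm(x).$$

*Then:*

(i) $N_\beta(y_0/2)\le4^{c+1}N_\beta(y_0)$;

(ii) $|G_\beta(x+iy_0)|^2m(x)^2\le Cy_0N_\beta(y_0)$ *for every real $x$;*

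(iii) $N_\beta(y)\le C(y_0/y)^{1+2m}N_\beta(y_0)$ *for $0<y\le y_0$.*

**Proof.** We omit the subscript $\beta$. At $z=x+iy$,

$$|G'/G|\le c/y,\qquad |S'|\le\int|z-a|^{-2}\beta(da)=|\operatorname{Im}S|/y\le|S|/y. \tag{10}$$

Integrating vertically gives $|G'(x+iy_0/2)|\le2^{c+1}|G'(x+iy_0)|$, and (i) follows.

Let $I$ be an interval of length $y_0$ and centre $x_0$, and let $z_0=x_0+iy_0$. By (10), on $I+iy_0$ the functions $|G|$ and $|S|$ are within constant factors of their values at $z_0$. Hence

$$y_0|G(z_0)S(z_0)|^2\le C\int_I|G'(x+iy_0)|^2dx. \tag{11}$$

Since $m(x_0)=y_0|\operatorname{Im}S(z_0)|$, this proves (ii).

For $y\le y_0$,

$$-\partial_y\log|G(x+iy)|=\int\frac{y}{(x-a)^2+y^2}\,\beta(da)\le \frac my.$$

Thus $|G(x+iy)|\le C(y_0/y)^m|G(z_0)|$ for $x\in I$. To bound $S$, write

$$S(z)-S(z_0)=(z_0-z)\int\frac{\beta(da)}{(z-a)(z_0-a)}.$$

The $L^2(I)$ norm of $x\mapsto(x+iy-a)^{-1}$ is at most $Cy_0y^{-1/2}/|z_0-a|$, as one sees by distinguishing $|a-x_0|\le y_0$ from $|a-x_0|>y_0$. Minkowski's inequality and (10) now give

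$$\|S(\cdot+iy)\|_{L^2(I)}\le Cy_0y^{-1/2}|S(z_0)|.$$

Together with (11), these bounds yield

$$\int_I|G'(x+iy)|^2dx\le C(y_0/y)^{1+2m}\int_I|G'(x+iy_0)|^2dx.$$

Summing over a partition of $\mathbb R$ proves (iii). □

## 4 Moment-based approximations of $\mathcal L(V_\alpha)$: upper bound in the uniform metric

Define

$$\widehat F_n(v)=\int_0^{n/2}p_n(t)\,\kappa(t\sqrt v)\,\frac{dt}t,\qquad0\le v\le1/4. \tag{12}$$

This function depends only on $c,\mu_1,\dots,\mu_n$.

**Theorem 4.1** *There is $\varepsilon_c>0$ with the following property. If $\alpha$ is concentrated on $[0,1]$ and $N_\alpha(1/n)\le\varepsilon_cn$, then every $\beta\sim_n\alpha$ satisfies*

$$\sup_{0\le v\le1/4}|F_\beta(v)-\widehat F_n(v)|\le C\,N_\alpha(1/n)\,n^{-\gamma}.$$

*Moreover, $D_n(\alpha)\le C\,N_\alpha(1/n)\,n^{-\gamma}$.*

**Proof.** Since $|\varphi_\alpha(t)|^2\ge\cos t$ on $[0,1]$, formula (9) bounds $N_\alpha(1/n)$ below by a positive constant depending only on $c$. Fix $K\ge2$ with $4^{c+1}e^{-K/2}\le1/2$, and put $y_0=K/n$. If $\varepsilon_c$ is small, the hypothesis forces $y_0\le1$.

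*Step 1.* By Lemma 3.1, applied to both parameters,

$$\int_0^{n/2}t^{2c}|\varphi_\beta|^2dt\le\int_0^{n/2}t^{2c}|\varphi_\alpha|^2dt+C\le CN_\alpha(1/n).$$

For $t\ge n/2$ we have $e^{-2y_0t}\le e^{-K/2}e^{-y_0t}$. Therefore (9) and Lemma 3.4(i) give

$$N_\beta(y_0)\le CN_\alpha(1/n)+e^{-K/2}N_\beta(y_0/2)\le CN_\alpha(1/n)+\tfrac12N_\beta(y_0).$$

As $N_\beta(y_0)$ is finite,

$$N_\beta(y_0)\le CN_\alpha(1/n). \tag{13}$$

*Step 2.* We show that $\beta$ has little mass on every interval of length $y_0$. Translate $\beta$ so that $\beta_0$ has mean zero; this changes neither $F_\beta$ nor $|\varphi_\beta|$. Equality of the first variance moments gives $\operatorname{Var}(\beta_0)=\operatorname{Var}(\alpha_0)\le1/4$. By Jensen's inequality, $|G_\beta(x+iy_0)|^2\ge(x^2+2)^{-c}$. Lemma 3.4(ii) and (13) imply

$$m(x)^2\le C\varepsilon_c(x^2+2)^c.$$

On the other hand, Chebyshev's inequality gives

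$$m(x)\le\beta\{a:|a|>|x|/2\}+4c/x^2\le5c/x^2.$$

Since $\gamma>1$, we can choose $\varepsilon_c$ so small that these two bounds imply $2m\le(\gamma-1)/2$.

*Step 3.* Put $T_k=2^kn/2$. By (9), Lemma 3.4(iii) and (13),

$$\int_{n/2}^\infty t^{2c-\gamma}|\varphi_\beta|^2dt\le C\sum_{k\ge0}T_k^{-\gamma}N_\beta(1/T_k)\le CN_\alpha(1/n)\,n^{-\gamma}\sum_{k\ge0}2^{k(1+2m-\gamma)}.$$

By Step 2 the last series is bounded by a constant. So Lemma 3.2 applies. By (8), the range $t>n/2$ contributes at most $CN_\alpha(1/n)n^{-\gamma}$ to $F_\beta(v)$ for $v\le1/4$. On the range $t\le n/2$, replacing $|\varphi_\beta|^2$ by $p_n$ costs at most $Cn^{2c}2^{-n}$. This proves the first assertion.

For the second, apply the first to $\alpha$ and to $\beta$. Since $F_\alpha=1$ on $[1/4,\infty)$, the difference $|F_\alpha-F_\beta|$ is nonincreasing there. □

**Corollary 4.2** *If $\alpha_0$ has a density $f$ on $[0,1]$ with $\|f\|_2\le M$, then $D_n(\alpha)$ and $\sup_{[0,1/4]}|F_\alpha-\widehat F_n|$ are $O(n^{-\gamma})$, with constants depending only on $c$ and $M$.*

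**Proof.** Let $\psi$ be the characteristic function of $\alpha_0$. Plancherel's theorem, applied to $S_\alpha$, gives

$$N_\alpha(y)\le2\pi c^2\,\sup|G_\alpha|^2\int_0^\infty|\psi(t)|^2e^{-2yt}dt. \tag{14}$$

The integral is at most $\pi M^2$. By the Cauchy–Schwarz inequality,

$$\log|G_\alpha(x+iy)|\le\int\log^+\frac1{|x-a|}\,\alpha(da)\le2cM. \tag{15}$$

Hence $N_\alpha$ is bounded, and Theorem 4.1 applies for all large $n$. □

## 5 Moment-based approximations of $\mathcal L(V_\alpha)$: lower bound in the uniform metric

We perturb $\alpha$ by two copies of an oscillating function with vanishing moments. The interaction of each copy with itself gives the exponent $2c+1$. The interaction between the copies gives $c+3/2$.

**Theorem 5.1** *Let $\alpha$ have all moments. Suppose that its restriction to some open interval $J$ has a square integrable density bounded away from zero. Then there is $\varepsilon>0$ such that, for every $n$, some parameter $\beta$ with $\alpha/2\le\beta\le3\alpha/2$ has the same moments as $\alpha$ up to order $2n$ and satisfies*

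$$\|F_\alpha-F_\beta\|_\infty\ge\varepsilon n^{-\gamma}.$$

**Proof.** In this proof constants may depend on $\alpha$. It suffices to treat large $n$, since a parameter matching more moments also serves for smaller $n$. After translating and shrinking $J$, assume that $J=(-10\ell,10\ell)$, that $\alpha(J)<1/2$, and that the density is at least $2\delta>0$ on $J$. Put $r=3\ell$ and $d=2n+2$.

*Step 1.* Let $\eta$ be the sum of the signed measure

$$\delta\sin\big(d\arccos(x/\ell)\big)\,1_{[-\ell,\ell]}(x)\,dx$$

and its translate by $r$. By orthogonality of the Chebyshev polynomials of the second kind, $\eta$ annihilates polynomials of degree at most $d-2=2n$. So $\beta_\pm=\alpha\pm\eta$ have the required moments and lie between $\alpha/2$ and $3\alpha/2$.

Write $G=G_\alpha$. Then $G_{\beta_\pm}=Ge^{\mp h}$, where $h(z)=\int\log(z-a)\,\eta(da)$. Define $\zeta(z)$ by $z=\frac\ell2(\zeta+\zeta^{-1})$, $|\zeta|<1$. The expansion $\sin\vartheta/(z/\ell-\cos\vartheta)=2\sum_{k\ge1}\zeta^k\sin k\vartheta$ gives

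$$h'(z)=\pi\delta\big(\zeta(z)^d+\zeta(z-r)^d\big). \tag{16}$$

A primitive of $\zeta(z)^d$ is $\frac\ell2\big(\frac{\zeta^{d+1}}{d+1}-\frac{\zeta^{d-1}}{d-1}\big)$, and $h(\infty)=0$. Consequently

$$|h'|\le Cu,\qquad|h|\le Cu/d,\qquad u(z):=|\zeta(z)|^{d-1}+|\zeta(z-r)|^{d-1}\le2.$$

*Step 2.* Regard all functions as functions of $x$ on the line $z=x+i/d$. For $\rho\in\{0,r\}$ put

$$\langle f,g\rangle_\rho=\int f(z+\rho)\overline{g(z)}\,dx.$$

Let $J_1=[-2\ell,5\ell]$ and $J_2=[-5\ell,8\ell]$, so that $J_1\pm r\subseteq J_2\subset J$.

Outside $J_1$ we have $u\le C\lambda^d/(1+|x|)$ for some $\lambda<1$. On the whole line, $|G|\le d^c$, $|G'|\le cd^{c+1}$ and $\|G'\|_2\le Cd^{c+1/2}$. On $J_2$ we have $|G|\le C$ and $\|G'\|_{L^2(J_2)}\le C$. To see the last two bounds, treat $\alpha|_J$ as in (14)–(15), and note that the remaining mass is at positive distance from $J_2$.

Now $G_{\beta_\pm}'=A\mp B$, where

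$$A=G'\cosh h+Gh'\sinh h,\qquad B=Gh'\cosh h+G'\sinh h.$$

Both $A-G'$ and $B-Gh'$ are bounded in modulus by $Cu(|G|+|G'|)/d$. Their $L^2$ norms are thus $O(1/d)$ on $J_1$ and exponentially small outside $J_1$. Also $\|Gh'\|_2\le C$. Averaging over the two signs cancels the mixed terms in $A$ and $B$, so

$$\begin{aligned}&\tfrac12\big(Q_{\beta_+}+Q_{\beta_-}\big)(\rho,1/d)-Q_\alpha(\rho,1/d)\\&\qquad=\langle A,A\rangle_\rho-\langle G',G'\rangle_\rho+\langle B,B\rangle_\rho=\langle Gh',Gh'\rangle_\rho+o(1).\end{aligned} \tag{17}$$

*Step 3.* As $d\to\infty$, the quantity $|\zeta(x+i/d)|^{2d}$ tends to zero for $|x|>\ell$. For $|x|<\ell$ it tends to

$$\omega(x)=\exp\big(-2/\sqrt{\ell^2-x^2}\big).$$

At each $x\in J$, the function $G$ has a finite nonzero boundary value $G(x)$, with argument $-\pi\alpha((x,\infty))$. By (16) and dominated convergence,

$$\langle Gh',Gh'\rangle_0\to\pi^2\delta^2\int_{-\ell}^\ell\big(|G(x)|^2+|G(x+r)|^2\big)\omega(x)\,dx,$$

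$$\langle Gh',Gh'\rangle_r\to\pi^2\delta^2\int_{-\ell}^\ell G(x+r)\overline{G(x)}\,\omega(x)\,dx.$$

The first limit is positive. The second has positive real part, because its integrand has argument $\pi\alpha((x,x+r])\in[0,\pi/2)$.

Hence (17) stays away from zero for both values of $\rho$. By Lemma 3.3, $\max_\pm\|F_{\beta_\pm}-F_\alpha\|_\infty$ is at least a positive constant times $\max(d^{-2c-1},d^{-c-3/2})=d^{-\gamma}$. □

**Theorem 5.2** *Let $\gamma=\min\{2c+1,c+3/2\}$.*

(i) *If $\alpha$ is concentrated on $[0,1]$ and has a square integrable density, bounded away from zero on some interval, then $D_n(\alpha)\asymp n^{-\gamma}$, with constants depending on $\alpha$.*

(ii) *Let $M\ge3/2$, and consider the parameters for which $\alpha_0$ has a density on $[0,1]$ bounded by $M$. Over this class, the smallest worst-case uniform error of a procedure based on $c,\mu_1,\dots,\mu_n$ has order $n^{-\gamma}$. This order is attained by (12).*

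**Proof.** The upper bounds are Corollary 4.2, and the lower bound in (i) is Theorem 5.1. For (ii), apply Theorem 5.1 with $\alpha_0$ uniform. Both $\alpha$ and $\beta$ belong to the class, and any procedure returns the same function for them. For one of the two, its error is at least $\frac12\|F_\alpha-F_\beta\|_\infty$. □

## 6 Moment-based approximations of $\mathcal L(V_\alpha)$: arbitrary parameters on $[0,1]$

We now allow atoms and singular components. Norms of distribution functions are taken in $L^p(0,1/4)$; the case $p=1$ gives the Wasserstein distance. For $0\le w\le1/4$, let $\nu_w$ be the law of $w$ times a $beta(1,1/2)$ variable. For $w>0$, it has density $1/(2\sqrt{w(w-v)})$ on $(0,w)$.

**Lemma 6.1** *If $\alpha$ is concentrated on $[0,1]$, then $\mathcal L(V_\alpha)=\int\nu_w\,\sigma(dw)$ for a signed measure $\sigma$ on $[0,1/4]$ of total variation at most $3(c+|1-c|)$.*

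**Proof.** Let $\mathcal U_\tau$ be the uniform law on $(0,\tau)$. Comparing densities,

$$beta(c,1)=c\,\mathcal U_1+c(1-c)\int_0^1\mathcal U_\tau\,\tau^{c-1}d\tau.$$

This is a signed mixture of total variation $c+|1-c|$. Condition on $Z$ and $P_\alpha$ in (7). It then suffices to represent $\mathcal L(q(U))$ with total variation at most $3$, where $U\sim\mathcal U_1$, $q(u)=au-bu^2$, $a\ge b\ge0$, and $q\le1/4$ on $[0,1]$. If $a=0$, the law is $\nu_0$.

Suppose $a>0$ and $a\ge2b$, so that $q$ is increasing on $[0,1]$. The density of $q(U)$ is proportional to $(1-\lambda v)^{-1/2}$ on $(0,z)$, where $\lambda=4b/a^2$, $z=a-b$ and $\lambda z\le1$. If $\lambda z=1$, the law is $\nu_z$. Otherwise, the elementary integral

$$\frac1{\sqrt{1-\lambda v}}=\frac{\sqrt{1-\lambda z}}\pi\int_v^z\frac{dw}{(1-\lambda w)\sqrt{(z-w)(w-v)}}$$

shows that it is a probability mixture of the $\nu_w$ with $w\le z$.

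If $a<2b$, the vertex $u_0=a/(2b)$ lies in $[1/2,1)$. By symmetry about $u_0$,

$$\mathcal L(q(U))=2u_0\,\mathcal L(q(u_0U))-(2u_0-1)\,\mathcal L\big(q((2u_0-1)U)\big).$$

Both laws on the right have been treated above, and $4u_0-1\le3$. □

Let $K$ be the Jackson-type probability density proportional to $(\sin(x/8)/x)^4$. It is even and has a finite second moment. Its characteristic function $\widehat K$ vanishes outside $[-1/2,1/2]$. Define

$$\widetilde F_n(v)=\frac2\pi\int_0^{n/2}\widehat K(t/n)\,q_n(t)\,\frac{\sin(2t\sqrt v)}t\,dt. \tag{18}$$

**Theorem 6.2** *Let $1\le p\le\infty$ and $\theta_p=\min\{1/2+1/p,\,2/p\}$.*

(i) *Every $\alpha$ concentrated on $[0,1]$ satisfies $\|F_\alpha-\widetilde F_n\|_p\le Cn^{-\theta_p}$.*

(ii) *There is $\varepsilon=\varepsilon(c,p)>0$ such that, for every $n$, two parameters $\alpha,\beta$ on $[0,1]$ have the same moments up to order $2n$ and satisfy $\|F_\alpha-F_\beta\|_p\ge\varepsilon n^{-\theta_p}$.*

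**Proof.** *Step 1.* We prove (i). Let $H$ be the odd extension of $r\mapsto F_\alpha(r^2/4)$, $r>0$. By Lemma 6.1, $H$ is a signed mixture, with bounded total variation, of the functions

$$g_\rho(r)=\operatorname{sgn}(r)\Big(1-\sqrt{(1-r^2/\rho^2)_+}\Big),\qquad0\le\rho\le1,$$

where $g_0=\operatorname{sgn}$. Write $\nabla_h^2g(r)=g(r+h)-2g(r)+g(r-h)$. For $r\ge0$ and $h>0$,

$$|\nabla_h^2g_\rho(r)|\le C\min(1,h/\rho)^{1/2}\,(1+|r-\rho|/h)^{-3/2}\,1_{\{r\le\rho+h\}}.$$

Indeed, for $|r-\rho|\le2h$ this holds because $g_1$ is bounded and $\frac12$-Hölder. For $r<\rho-2h$, use that $g_\rho$ is $C^1$ on $(-\rho,\rho)$ and $|g_\rho''(x)|\le\rho^{-1/2}(\rho-|x|)^{-3/2}$ for $0<|x|<\rho$. For $r>\rho+h$ the difference vanishes.

Therefore, for $h\le 1$,

$$\|\nabla_h^2g_\rho\|_{L^p((0,1),\,r\,dr)}\le C\min(1,h/\rho)^{1/2}\big((\rho+h)h\big)^{1/p}\le Ch^{\theta_p}.$$

The bound $Ch^{\theta_p}$ is trivial for $h\ge1$, and it passes to $H$. With $K_n(x)=nK(nx)$,

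$$H*K_n-H=\tfrac12\int K(x)\,\nabla^2_{|x|/n}H\,dx.$$

Since $\theta_p\le3/2$, this function has norm at most $Cn^{-\theta_p}$. Finally,

$$H*K_n(r)=\frac2\pi\int_0^{n/2}\widehat K(t/n)\,\mathsf E\cos(2t\sqrt{V_\alpha})\,\frac{\sin(tr)}t\,dt.$$

By Lemma 3.1, this differs from $\widetilde F_n(r^2/4)$ by at most $Cn2^{-n}$ on $[0,1]$. The substitution $v=r^2/4$ proves (i).

*Step 2.* For (ii) it is enough to consider large $n$. We use the classical device of two characteristic functions agreeing on an interval (see [9], Chapter XV). Let $\xi$ be standard Cauchy. Let $\xi'$ have the characteristic function equal to $e^{-|t|}$ for $|t|\le1$ and to $e^{-1}(2-|t|)_+$ for $|t|\ge1$; it exists by Pólya's criterion. Both laws are symmetric and have tails $O(1/x)$, hence finite logarithmic moments.

For any $b>0$, let $\varphi$ and $\tilde\varphi$ be the characteristic functions of the Dirichlet means with parameters $b\mathcal L(\xi)$ and $b\mathcal L(\xi')$. Then

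$$\varphi^2\not\equiv\tilde\varphi^2. \tag{19}$$

Indeed, both functions are real, and $\varphi(t)=e^{-|t|}$ by stability of the Cauchy law. Equality of the squares would force $\tilde\varphi=\varphi$ by continuity. By (3), the two parameters would coincide.

*Step 3.* Let $\alpha_0$ be the law of $\frac12(1+\sin(\xi/(2n)))$, and define $\beta_0$ in the same way from $\xi'$. Their moments up to order $2n$ involve only frequencies in $[-1,1]$, so they agree.

Realize $P_\alpha$ as the image of a Dirichlet process with parameter $c\mathcal L(\xi)$. Dominated convergence gives $16n^2V_\alpha\to V_{c\mathcal L(\xi)}$ a.s., and likewise for $\beta$.

The two limit laws differ. Otherwise, by (5), the corresponding variables $W_c\Delta^2$ would have the same law on $(0,\infty)$. The characteristic function of $\log W_c$ has no zeros, so the two variables $\Delta^2$ would have the same law, contradicting (19).

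Rescaling and Fatou's lemma now give

$$\liminf_n\,n^{2/p}\|F_\alpha-F_\beta\|_p>0.$$

For $p=\infty$, use instead a common continuity point at which the limit distribution functions differ.

*Step 4.* Put $a_0=19/20$ and $Y(x)=a_0+\frac1{20}\sin(x/n)\in[0.9,1]$. Let $\alpha_0$ now be the law of $\frac12(1\pm\sqrt{Y(\xi)})$, with an independent fair sign, and define $\beta_0$ from $\xi'$. Odd moments about $1/2$ vanish. Even ones agree up to order $2n$, as in Step 3.

Splitting the Dirichlet process according to the sign gives $4V_\alpha\overset d=q(B)$, where

$$q(b)=bA_1+(1-b)A_2-\big(bM_1-(1-b)M_2\big)^2,\qquad A_i=\int Y\,dP_i,\quad M_i=\int\sqrt Y\,dP_i.$$

Here $B\sim beta(c/2,c/2)$, the $P_i$ are Dirichlet processes with parameter $\frac c2\mathcal L(\xi)$, and $B,P_1,P_2$ are independent. Let $\Lambda$ be the sum of the means of $P_1$ and $P_2$, divided by $40$.

Take $f\in C^1(\mathbb R)$ with support in $[-L,L]$, and let $n\ge20L$. If $f(n(q(b)-a_0))\ne0$ for some $b\in[0,1]$, then $q(b)\ge0.9$, which forces $b\in[1/4,3/4]$. The density of $B$ is bounded there. Also $|q''|\ge6$, so the set of such $b$ has length at most $C\sqrt{L/n}$. Hence

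$$\sqrt n\;\mathsf E\big[f(n(q(B)-a_0))\mid P_1,P_2\big]$$

is bounded by a deterministic constant.

Almost surely, $M_i=\sqrt{a_0}+O(1/n)$ and $n(A_i-a_0)\to\frac1{20}\int x\,P_i(dx)$. With $b=1/2+u/\sqrt n$, it follows that $n(q(b)-a_0)\to\Lambda-4a_0u^2$. For fixed $P_1,P_2$, only a bounded range of $u$ contributes to the conditional expectation. Two applications of dominated convergence give

$$\sqrt n\;\mathsf Ef\big(n(4V_\alpha-a_0)\big)\to C_0\int f(x)k(x)\,dx,\qquad k(x)=\mathsf E\big[(\Lambda-x)^{-1/2};\,\Lambda>x\big],$$

where $C_0>0$ depends only on $c$.

The function $k$ determines the law of $\Lambda$, since

$$\int_x^\infty k(s)(s-x)^{-1/2}ds=\pi\,\mathsf P(\Lambda>x).$$

By (19) with total mass $c/2$, this law changes when $\xi$ is replaced by $\xi'$. So we can choose $f$ for which the limits for $\alpha$ and $\beta$ differ. For some $\varepsilon'>0$ and all large $n$, integration by parts and Hölder's inequality yield

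$$\varepsilon'n^{-1/2}\le\Big|\int(F_\alpha-F_\beta)(v)\,4nf'\big(n(4v-a_0)\big)\,dv\Big|\le C_f\,n^{1/p}\|F_\alpha-F_\beta\|_p.$$

Step 4 proves (ii) for $p\le2$, and Step 3 proves it for $p\ge2$. □

## 7 Examples and comparisons

**Example 7.1** Let $\alpha_0$ be uniform on $[0,1]$. By Theorem 5.2, $D_n(\alpha)$ has order $n^{-3/2}$, $n^{-2}$ and $n^{-5/2}$ for $c=1/4$, $1/2$ and $1$, respectively. The two discrete approximations in Section 6 of [7] have at most $n+1$ atoms when they use $n$ moments. Their uniform error is therefore at least $1/(2n+2)$, and (12) improves on them by a power of $n$ for every $c$.

**Example 7.2** Let $c=1$ and $\alpha_0=beta(1/2,1/2)$, as in Example 7.1 of [7]. The density is not square integrable, but it belongs to $L^{3/2}$. The first inequality in (15) and Hölder's inequality show that $G_\alpha$ is bounded. Since $|\psi(t)|=|J_0(t/2)|=O(t^{-1/2})$, formula (14) gives $N_\alpha(1/n)=O(\log n)$. Theorems 4.1 and 5.1 yield, for large $n$,

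$$\varepsilon n^{-5/2}\le D_n(\alpha)\le Cn^{-5/2}\log n.$$

We do not know whether the logarithm is needed.

## 8 Concluding remarks

The lower bounds come from pairs of Dirichlet variances whose first $n$ moments agree exactly. They therefore apply to every method considered in [7], and to every refinement using the same information. A method may of course be exact at one particular parameter. Under the assumptions of Theorem 5.1, its error is then at least of order $n^{-\gamma}$ at another parameter between $\alpha/2$ and $3\alpha/2$. The case $p=\infty$ of Theorem 6.2 shows that, over all parameters on $[0,1]$, the worst-case uniform error does not even tend to zero.

Our results concern exact moments and fixed $c$. We have not studied rounding errors or the dependence of the constants on $c$. Like polynomial expansions, (12) and (18) need not be distribution functions. Finally, for an individual posterior parameter, which has atoms, the exact order of $D_n(\alpha)$ is not determined here.
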